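# Optimal Validated Learning in Decentralized Networks by Certifying the Final Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In validated decentralized learning, introduced by Bakshi et al., agents must find the global loss minimizer when everyone is honest. Otherwise, each honest agent must output an admissible model or raise an alarm. We give a deterministic protocol, CERTIFY, with minimax-optimal error for this task. With $n$ agents, $T$ rounds, mini-batches of size $K$ and failure probability $p$, its squared error is $O(\sigma^2\log(1/p)/(\mu^2nKT))$ against any number of Byzantine agents. This bound depends on neither the graph nor the heterogeneity level $\delta$. On a fixed network the protocol sends $O(d\log(KT))$ bits per link, which is also optimal, whereas the earlier VALID protocol sends order $dT$ real numbers. To avoid false alarms, the true heterogeneity must lie below $\delta$ by a margin of order $(nKT)^{-1/2}$, and we prove that this order is necessary. With no margin, we show that no convergence rate is possible, so the guarantee stated for VALID needs a correction.

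## I. Introduction

A network that learns from data held by many parties must allow for some of them to lie. Byzantine-robust algorithms do so by filtering messages. When data are heterogeneous, filtering also discards honest information, even in runs with no adversary. Bakshi, Ghasvarianjahromi, Yakimenka, Beemer, Kosut and Kliewer [1] proposed *validation* as an alternative. Honest agents may stop when they are attacked, but any model they accept must be explainable by some legitimate data at the other agents.

Their VALID protocol runs decentralized stochastic gradient descent and then audits the whole transcript. We show that it is enough to certify the final model, using one fresh gradient estimate from each agent. The learning phase then needs no protection and can be made both statistically optimal and very short in communication. The main technical task is to make the certificate as accurate as the pooled data of all agents, assuming only that gradients have bounded variance. We complement the protocol with lower bounds on error, confidence, heterogeneity margin and communication.

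*Outline of the paper:* Section II fixes the model. Section III states the results and compares them with [1], and Section IV presents the protocol. The appendix contains the remaining algorithmic details and all proofs.

*Related work:* The closest result is [1, Theorem 1], and we know of no later improvement of it. Raising an alarm was studied earlier for distributed estimation [2]. Robust optimization without alarms has an error floor under heterogeneity [3], [4] and a topology-dependent breakdown point [5]. Zhang et al. [6] recently obtained exact convergence with linear speedup by identifying Byzantine agents, assuming an honest majority with identically distributed data.

Without adversaries, near-optimal decentralized stochastic methods are known; see [7], [8] for recent results. Logarithmic bit complexity and corresponding lower bounds go back to [9], with refinements in [10] and a federated stochastic algorithm in [11]. These works give no validation guarantee.

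Several of our ingredients are borrowed. Neighbors compare copies of a certificate as in broadcast with abort [12] and proof labeling schemes [13]. The form of the two global tests, the flooding of alarms and the simulation attack come from [1]. The learning phase combines streaming variance reduction [14] with differential quantization [9]. The estimator combines median-of-means [15], aggregation over confidence levels [16] and centered clipping [17]. One lower bound adapts a contamination argument of the type used in [18].

## II. Preliminaries

The model and the success criterion are those of [1]. The Euclidean norm is $|\cdot|$, and $c,C$ denote positive absolute constants. For families $a=(a_u)_{u\in\mathcal U}$ and $b=(b_u)_{u\in\mathcal U}$ of vectors indexed by agents, put
$$\bar a=\frac1n\sum_{u\in\mathcal U}a_u,\qquad \langle a,b\rangle=\frac1n\sum_{u\in\mathcal U}a_u^\top b_u,\qquad \|a\|^2=\langle a,a\rangle .$$
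We always divide by the total number $n$ of agents, even when $|\mathcal U|<n$.

### A. Learning Problem

Each agent $v\in\mathcal V$ receives i.i.d. samples from $P_v$, independently of the other agents. Write $P=(P_v)_{v\in\mathcal V}$. For a loss $f:\mathbb R^d\times\mathcal D\to[0,\infty)$, let $F_v(x)=\mathbb E_{D\sim P_v}f(x,D)$ and $F=\frac1n\sum_vF_v$. Let $x^*$ minimize $F$. The heterogeneity of $P$ is
$$\operatorname{het}(P)=\frac1n\sum_{v}|\nabla F_v(x^*)|^2 .$$

### B. Network, Protocols, and Adversaries

The agents form a known connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. In each of $T$ rounds, an agent receives $K$ samples and exchanges one message with each neighbor. At the end it either accepts (state $\top$) and outputs a model $\hat x_v$, or raises an alarm (state $\bot$).

A fixed unknown set $\mathcal B$ of agents is Byzantine. They know $P$, the protocol, and all messages and samples up to the current round, and they may send anything. The honest agents are $\mathcal H=\mathcal V\setminus\mathcal B$, and $\mathcal H_\top$ is the set of honest agents that accept.

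### C. Admissible Consensus Models

**Definition 1** ([1]). The set $\mathcal A(\mathcal U,P,\delta)$ consists of all $x$ for which there is a family $a=(a_v)_{v\in\mathcal V}$ with $a_u=\nabla F_u(x)$ for $u\in\mathcal U$, $\bar a=0$ and $\|a\|^2\le\delta$.

This set shrinks as $\mathcal U$ grows. For $\mathcal U\ne\mathcal V$ it is optimal to take the free vectors equal. Hence $\mathcal A(\mathcal U,P,\delta)=\{x:\Phi_{\mathcal U}(x)\le\delta\}$, where
$$n\,\Phi_{\mathcal U}(x)=\sum_{u\in\mathcal U}|\nabla F_u(x)|^2+\frac{\big|\sum_{u\in\mathcal U}\nabla F_u(x)\big|^2}{n-|\mathcal U|}.\tag{1}$$

### D. Protocol objectives

Fix $\delta>0$. A run is *$\epsilon$-successful* in each of the following cases.

- a) $\mathcal B=\emptyset$, all agents accept, and $\frac1n\sum_v|\hat x_v-x^*|^2<\epsilon$.
- b) $\mathcal B\neq\emptyset$, $\mathcal H_\top\ne\emptyset$, and $\frac1{|\mathcal H_\top|}\sum_{v\in\mathcal H_\top}|\hat x_v-x|^2<\epsilon$ for some $x\in\mathcal A(\mathcal H_\top,P,\delta)$.
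- c) $\mathcal B\ne\emptyset$ and $\mathcal H_\top=\emptyset$.

### E. Assumptions

The positive constants $\mu,\beta,\sigma,G$ below are known to the agents, and $\kappa=\beta/\mu$.

**Assumption 1** (Regularity). Every $f(\cdot,D)$ is $\mu$-strongly convex and $\beta$-smooth.

**Assumption 2** (Gradient variance). $\mathbb E_{D\sim P_v}|\nabla f(x,D)-\nabla F_v(x)|^2\le\sigma^2$ for all $x$ and $v$.

**Assumption 3** (Initial gradient). $|\nabla F(0)|\le G$.

**Assumption 4** (Honest connectivity). The subgraph induced by $\mathcal H$ is connected.

Assumptions 1, 2 and 4 appear in [1]. That paper also requires bounded loss variance and $\sup_Df(x,D)<\infty$, and we need neither. The latter implies Assumption 3, since $|\nabla f(0,D)|^2\le2\beta f(0,D)$.

## III. Main Results

Throughout, $p\in(0,1/20]$ and
$$L=\ln\frac1p,\qquad \Lambda=\ln(2n\kappa)+\ln\Big(1+\frac{(G+\sqrt\delta)\sqrt{KT}}{\sigma}\Big).$$

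**Theorem 1** (The CERTIFY protocol). *There is an absolute constant $C$ for which the following holds. Put*
$$\epsilon=C\,\frac{\sigma^2L}{\mu^2\,nKT},\qquad \eta=C\Big(\sigma\sqrt{\frac{\kappa\delta L}{nKT}}+\frac{\sigma^2}{KT}\Big).$$
*Suppose that Assumptions 1–3 hold and that $T$ is large enough that*
$$\eta\le\delta,\qquad T\ge C\big(n+\operatorname{diam}(\mathcal G)\,\kappa\Lambda\ln(2\kappa)\big),\qquad KT\ge C\kappa^6\Lambda(L+\Lambda).\tag{2}$$
*Then a deterministic $T$-round protocol satisfies the following under every attack.*

**A. Successful termination.** *If $\operatorname{het}(P)\le\delta-\eta$ and Assumption 4 holds, the run is $\epsilon$-successful with probability at least $1-p$.*

**B. Convergence rate.** *Let $\operatorname{het}(P)$ and $\mathcal B$ be arbitrary, and let $\mathcal U$ be a connected component of the honest subgraph. With probability at least $1-p$, either no agent of $\mathcal U$ accepts, or all accepting agents of $\mathcal U$ output the same vector and its squared distance from $\mathcal A(\mathcal U,P,\delta)$ is less than $\epsilon$.*

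**C. Computational and communication complexity.** *Each link carries at most*
$$Q=O\big(d\Lambda\,[\,n+\kappa\ln(2\kappa)\ln(2n\kappa)\,]\big)$$
*bits from honest agents. An honest agent $v$ evaluates $O(KT)$ gradients and performs $O(dKT+\deg(v)Q)$ further operations.*

**Remark 1.** For fixed $p$ and any fixed $P$ with $\operatorname{het}(P)<\delta$, both (2) and the margin condition hold for all large $T$. The table compares Theorem 1 with the bounds stated in [1]. Its last row treats the network and the problem constants as fixed.

| | VALID, as stated in [1] | CERTIFY |
|---|---|---|
| Squared error summed over agents | $O(\lvert\mathcal E\rvert\delta/T)$ | $O(\sigma^2L/(\mu^2KT))$ |
| Agreement among accepting agents | approximate | exact |
| Admissibility relative to | $\mathcal H_\top$ | all of $\mathcal H$ |
| Disconnected honest agents | excluded | guarantee for each component |
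| Private randomness | needed | none |
| Communication | $O(dT)$ real numbers | $O(d\log(KT))$ bits |

The theorem in [1] also asserts two things that Theorem 1 does not. It covers the boundary case $\operatorname{het}(P)=\delta$, and it pairs error $O(1/T)$ with a failure probability exponentially small in $KT$. The next two theorems show that these cannot be achieved.

**Theorem 2** (Optimality of CERTIFY). *Let $n\ge3$, $L\le nKT$, $0\le\eta\le\delta$, $G\ge\sigma+5\sqrt\delta$ and $\bar\kappa=\min\{\kappa,n\}$. Consider the loss $f(x,(h,D))=\frac h2|x-D/h|^2$, where $h\in[\mu,\beta]$ and $D\in\mathbb R^d$. Suppose that a possibly randomized protocol on $\mathcal G$ is $\epsilon$-successful with probability at least $1-p$ whenever Assumptions 2–4 hold and $\operatorname{het}(P)\le\delta-\eta$. Then:*

- **A.** $\epsilon\ge c\,\sigma^2L/(\mu^2nKT)$.
- **B.** $\eta+\bar\kappa\mu^2\epsilon\ge c\,\sigma\sqrt{\bar\kappa\delta L/(nKT)}$.
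- **C.** *If $\mathcal G$ is complete,* $\eta+\mu^2\epsilon\ge c\,\sigma^2/(KT)$.
- **D.** *If some agent's received transcript takes at most $2^Q$ values in honest runs,* $Q\ge\frac d2\log_2\frac{\delta-\eta}{4n\mu^2\epsilon}-1$.

**Remark 2.** By part A, the error in Theorem 1 is optimal up to an absolute constant. Part A also shows that $p=e^{-\Omega(KT)}$ rules out a uniform $O(1/T)$ error bound.

At the optimal $\epsilon$, the term $\bar\kappa\mu^2\epsilon$ in part B is of lower order as $T\to\infty$. So the leading term of $\eta$ is optimal, including the factor $\sqrt\kappa$ when $\kappa\le n$. Part C shows that the second term of $\eta$ is needed on complete graphs when $n\gg L$. Part D matches the communication bound in $d$, $K$ and $T$. We do not claim that condition (2), or the dependence of $Q$ on $n$ and $\kappa$, is optimal.

**Theorem 3** (No rate without a margin). *Let $\mathcal G$ be the triangle, $d=1$ and $\delta=2$. There are a loss with $\sup_Df(x,D)<\infty$ and a class of distributions with bounded loss variance, satisfying Assumptions 1–3, with the following property. For every $K$, every sequence $\epsilon_T\to0$ and every sequence of $T$-round protocols, some fixed $P$ in the class has $\operatorname{het}(P)=\delta$ and*
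$$\limsup_{T\to\infty}\ \sup_{\text{attacks with }|\mathcal B|\le1}\Pr(\text{the run is not }\epsilon_T\text{-successful})\ge\tfrac12 .$$

**Remark 3.** This example meets every hypothesis of [1, Theorem 1]. Taking $\epsilon_T=T^{-1/2}$ shows that the statement there fails at $\operatorname{het}(P)=\delta$, even if its constants may depend on $P$. To accept all $P$ with $\operatorname{het}(P)\le\delta$, one can apply Theorem 1 with $\delta+2\eta$ in place of $\delta$. Admissibility then holds at that slightly larger level.

## IV. The CERTIFY Protocol

Split the rounds into four blocks of length $\lfloor T/4\rfloor$. Blocks 1 and 2 are used for sampling and communication in the learning phase. Blocks 3 and 4 play the same roles in the validation phase. Fix a breadth-first spanning tree of $\mathcal G$, and set
$$N=K\lfloor T/4\rfloor,\qquad \ell=L+3,\qquad \tau=16C_0\,\sigma\sqrt{\ell/(nN)},$$
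where $C_0\ge2$ is the absolute constant in Lemma 4.

### A. Learning phase

The agents run $O(\Lambda)$ epochs of a quantized variance-reduced method on the tree (Appendix A). Each epoch halves a bound on $|\nabla F|$. Agent $v$ ends with a candidate $\hat x_v$. If $\mathcal B=\emptyset$, then with high probability all candidates are equal and satisfy $|\nabla F(\hat x_v)|\le2\tau$. Under attack they may be arbitrary, but they are fixed before the validation samples arrive.

### B. Validation phase

*1) Primitives.* Let $[x]_\rho$ be a nearest point to $x$ in the lattice $(\rho/\sqrt d)\mathbb Z^d$, with ties broken by a fixed rule. Then $|[x]_\rho-x|\le\rho$.

Let $\mathrm{Est}_{\ell,\gamma}$ be the mean estimator of Appendix A. It clips a sample mean around a robust pilot estimate. The clipping radius is large enough that the biases of $n$ agents remain small when added. It shrinks for agents with large gradients, since these have more influence on the heterogeneity test.

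*2) Local validation.* Agent $v$ evaluates $\nabla f(\hat x_v,D)$ on its $N$ samples from block 3. It applies $\mathrm{Est}_{\ell,\sqrt\delta}$ and then $[\cdot]_\tau$ to obtain its *report* $w_v$. The reports are gathered at the root, and the resulting table $W=(W_v)_{v\in\mathcal V}$ is sent down the tree. Each agent then sends its candidate and its copy of the table to all its neighbors in $\mathcal G$. Agent $v$ checks:

- **(V1)** Its copy of the table satisfies $W_v=w_v$.
- **(V2)** Every neighbor sent the same candidate and table as its own.

*3) Global validation.* On its copy of the table, each agent checks:

- **(V3)** $|\bar W|\le4\tau$.
- **(V4)** $\|W\|^2\le\delta-\eta/2$.

*4) Validation state agreement.* An agent starts in state $\top$ if all four checks pass, and in state $\bot$ otherwise. For $n-1$ rounds it sends its state to its neighbors, and it moves permanently to $\bot$ if it receives anything other than $\top$. An agent that ends in state $\top$ outputs its candidate.

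## Appendix

### A. Algorithmic description of CERTIFY

*1) The estimator.* Given $N$ vectors and parameters $\ell\ge1$ and $\gamma\in(0,\infty]$, let $N'$ be the largest power of two not exceeding $N/2$. Take two disjoint groups of $N'$ vectors, and put
$$s=\sigma/\sqrt{N'},\qquad r_k=60s\sqrt k,\qquad R_0=s\sqrt{n/\ell}.$$

1. For $k=1,2,4,\dots,N'$, split the first group into $k$ equal parts. Let $c_k$ be the coordinatewise median of their means.
2. Set $y_{N'}=c_{N'}$. For $k=N'/2,N'/4,\dots,1$, let $y_k$ be the projection of $c_k$ onto the ball of radius $r_{2k}$ around $y_{2k}$. The pilot is $y=y_1$.
3. Project the mean of the second group onto the ball of radius $R=R_0/(1+|y|/\gamma)$ around $y$. This is the output of $\mathrm{Est}_{\ell,\gamma}$.

With pairwise merging of means and linear-time medians, this takes $O(Nd)$ operations.

*2) Messages.* Every transmitted vector lies in a known lattice $(\rho/\sqrt d)\mathbb Z^d$ and has a known norm cap $b$. A self-delimiting code uses $O(\ln(2+|z|))$ bits for an integer $z$. By concavity, the vector fits in $O(d\ln(2+b/\rho))$ bits, and we pad it to this fixed length. A vector that exceeds its cap, or is missing or malformed, is replaced by $0$. Table entries have cap $\sqrt{n\delta}$.

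The operation $\mathrm{Avg}_\rho$ takes one lattice vector from each agent, adds them along the tree, sends the total back down, and divides by $n$. Its messages have cap $256n^2\kappa^2\rho$. It takes at most $2\operatorname{diam}(\mathcal G)$ rounds.

*3) Learning phase.* Let $J$ be the least positive integer with $2^J\tau\ge G+\sqrt\delta$, so that $J=O(\Lambda)$. Define
$$G_j=2^{J-j}\tau,\qquad \rho_j=\frac{G_j}{16\kappa},\qquad \ell_j=\ell+J-j,\qquad M=\lceil\kappa\ln(32\kappa)\rceil,$$
$$N_j=\big\lceil\max\{2^{j-J-2}N,\ 4(\ell_j+\ln n)\}\big\rceil,\qquad m=\big\lceil2^{12}\kappa^4(\ell+J)/n\big\rceil .$$
Start with $x_0=q_{-1}=b_v^{-1}=0$. For $j=0,\dots,J-1$, each agent $v$ does the following.

1. Apply $\mathrm{Est}_{\ell_j,\infty}$ to the gradients at $x_j$ of $N_j$ unused samples. Round with $[\cdot]_{\rho_j}$ to obtain $b_v^j$.
2. Set $q_j=q_{j-1}+\mathrm{Avg}_{\rho_j}(b_v^j-b_v^{j-1})$. The input is a lattice vector because the lattices are nested.
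3. Take $m$ further unused samples $D_{v,i}$ and define $d_v(x)=\frac1m\sum_i\big(\nabla f(x,D_{v,i})-\nabla f(x_j,D_{v,i})\big)$.
4. From $z_0=x_j$, iterate $z_{k+1}=z_k-\beta^{-1}\big(q_j+\mathrm{Avg}_{\rho_j}([d_v(z_k)]_{\rho_j})\big)$. Set $x_{j+1}=z_M$.

The candidate is $\hat x_v=[x_J]_{\tau/\beta}$. It is replaced by $0$ if its norm exceeds the cap $2G_0/\mu$.

### B. Proof of Theorem 1

We use two inequalities of Pinelis. Let $Y_1,\dots,Y_k$ be independent Euclidean random vectors, let $S=\sum_i(Y_i-\mathbb EY_i)$, and let $\psi(t)=e^t-1-t$. Then, for $\lambda,r>0$,
$$\Pr(|S|\ge r)\le2e^{-\lambda r/2}\prod_i\Big(1+\mathbb E\psi\big(\tfrac\lambda2|Y_i-\mathbb EY_i|\big)\Big)\le2e^{-\lambda r/2}\prod_i\big(1+\mathbb E\psi(\lambda|Y_i|)\big).\tag{3}$$
The first bound is [19, Theorem 3.1]. The second holds because $\psi$ is increasing and convex on $[0,\infty)$. If $|Y_i-\mathbb EY_i|\le b$ for all $i$, then [19, Theorem 3.5] gives
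$$\Pr\big(|S|\ge b\sqrt{2k\ell}\big)\le2e^{-\ell}.\tag{4}$$

**Lemma 4** (Joint accuracy of the estimates). *There is an absolute $C_0\ge2$ with the following property. Let $\ell\ge1$, $N\ge4(\ell+\ln n)$ and $\gamma\in[2\sigma/\sqrt N,\infty]$. Suppose that at most $n$ agents independently apply $\mathrm{Est}_{\ell,\gamma}$, agent $u$ using $N$ i.i.d. vectors with mean $g_u$ and total variance at most $\sigma^2$. Let $e_u$ be the estimation errors, and let $t=C_0\sigma\sqrt{\ell/(nN)}$. With probability at least $1-8e^{-\ell}$:*

*(a) $\|e\|^2\le t^2+C_0^2\sigma^2/N$.*

*(b) If $\|g\|\le2\gamma$, then $|\bar e|\le t$ and $|\langle g,e\rangle|\le\gamma t$.*

*Proof.* We omit the index $u$ when treating one agent.

*The pilot.* Call one of the $k$ means in step 1 bad if it is farther than $30s\sqrt k$ from $g$. By Chebyshev's inequality, each is bad with probability at most $30^{-2}$. Hence at least $k/4$ are bad with probability at most $2^k30^{-k/2}\le e^{-k}$.

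Suppose fewer than $k/4$ are bad. In each coordinate, at least $k/4$ good means deviate from $g$ by at least as much as the median does. Summing squares over coordinates gives $\frac k4|c_k-g|^2\le k\cdot900s^2k$, that is, $|c_k-g|\le r_k$.

Suppose this bound holds at all levels $k,2k,\dots,N'$. Projection onto a ball containing $g$ does not increase the distance to $g$, so downward induction gives $|y_k-g|\le r_k$. Also $|y-y_k|\le r_2+r_4+\dots+r_k\le4r_k$. Therefore
$$\Pr(|y-g|>300s\sqrt k)\le2e^{-k}\qquad(k=1,2,4,\dots,N').$$

For the analysis, replace $y$ by $g$ whenever $|y-g|>300s\sqrt{N'}$. This changes some agent's estimate with probability at most $2ne^{-N'}\le2e^{-\ell}$. After the replacement, let $a=y-g$ and $Z=1+|a|/s$. Then $\Pr(Z>1+300\sqrt z)\le2e^{-z/2}$ for all $z\ge1$. Integrating this tail gives
$$\mathbb Ee^{cZ^2}\le2,\qquad \mathbb E[Z^2e^{\theta Z}]\le Ce^{C\theta^2}\quad(\theta\ge0).\tag{5}$$

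*The clipping step.* Let $\xi$ be the error of the second group's mean. It is centered and independent of $a$, with $\mathbb E|\xi|^2\le s^2$. The final error $e=a+b$ lies on the segment from $a$ to $\xi$, and $|b|=\min\{|\xi-a|,R\}$. Thus
$$\mathbb E[\,|\xi-a|^2\mid a]\le s^2Z^2,\qquad \mathbb E[\,|e|^2\mid a]\le s^2Z^2.\tag{6}$$
Put $\omega=1+|g|/\gamma$. Since $s\le\gamma$, we have $|a|/\gamma\le Z-1$, and so
$$R_0/(\omega Z)\le R\le\min\{R_0,\ R_0Z/\omega\}.\tag{7}$$

*Part (a).* By (5) and the exponential Markov inequality, $\sum_u|a_u|^2\le Cs^2(n+\ell)$ except with probability $e^{-\ell}$. Next, $|b|^2/R_0^2\le1$ and $\mathbb E|b|^2\le Cs^2$, so $\mathbb E\exp(|b|^2/R_0^2)\le\exp(Cs^2/R_0^2)$. Hence $\sum_u|b_u|^2\le Cns^2+\ell R_0^2=(C+1)ns^2$ except with probability $e^{-\ell}$. As $s\le2\sigma/\sqrt N$, part (a) follows.

*Part (b).* The hypothesis gives $\sum_u\omega_u^2\le9n$. Let $A_u$ be deterministic linear maps of norm at most $\omega_u$, and let $Y_u=A_ue_u$.

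We have $|e-\xi|=(|\xi-a|-R)_+\le|\xi-a|^2/R$. By (5)–(7), $|\mathbb Ee_u|\le Cs^2\omega_u/R_0$. Consequently
$$\sum_u|\mathbb EY_u|\le Cns^2/R_0=C\ell R_0 .$$

Take $\lambda=1/R_0$ and $\theta_u=\omega_us/R_0$, so that $\sum_u\theta_u^2\le9\ell$. By (7), $\lambda|Y_u|\le(\theta_u+1)Z_u$. Using $\psi(z)\le z^2e^z$, then (6) and (5), we get
$$1+\mathbb E\psi(\lambda|Y_u|)\le1+\theta_u^2\,\mathbb E\big[Z_u^2e^{(\theta_u+1)Z_u}\big]\le1+C\theta_u^2e^{C\theta_u^2}\le e^{2C\theta_u^2}.$$
Together with (3) and the bias bound, this gives $|\sum_uY_u|\le C\ell R_0=Cs\sqrt{n\ell}$ except with probability $2e^{-\ell}$. The right side is at most $nt$ if $C_0$ is large enough.

Apply this with $A_u$ the identity and, when $\gamma<\infty$, with $A_u=g_u^\top/\gamma$. The failure probabilities in the proof add up to at most $8e^{-\ell}$. ∎

**Lemma 5** (Gradient comparison). *Let $\varphi_v$, $v\in\mathcal V$, be $\mu$-strongly convex and $\beta$-smooth, and let $a(x)=(\nabla\varphi_v(x))_v$. Then*
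$$|x-y|\le|\bar a(x)-\bar a(y)|/\mu,\qquad \|a(x)-a(y)\|\le\sqrt\kappa\,|\bar a(x)-\bar a(y)|.$$

*Proof.* The first bound follows from strong convexity of the average. Co-coercivity of each gradient gives $\|a(x)-a(y)\|^2\le\beta(\bar a(x)-\bar a(y))^\top(x-y)$. Now use the first bound. ∎

Put $\zeta=\sqrt{\kappa\delta}\,\tau+C_0^2\sigma^2/N$. If the constant in Theorem 1 is large enough, then $N\ge4(\ell+\ln n)$ and
$$36\tau^2/\mu^2<\epsilon,\qquad 100\zeta\le\eta\le\delta .$$
It follows that $\sqrt\kappa\,\tau\le\sqrt\delta/100$, $\kappa\tau^2\le\zeta/100$ and $2\sigma/\sqrt N\le\sqrt\delta$.

**Lemma 6** (Honest reports). *Fix $\mathcal U\subseteq\mathcal H$ and any attack. Let $g=(\nabla F_u(\hat x_u))_{u\in\mathcal U}$ and $w=(w_u)_{u\in\mathcal U}$. With probability at least $1-8e^{-\ell}$, we have $\|w-g\|\le\sqrt\delta$, and*
$$\|g\|\le2\sqrt\delta\quad\Longrightarrow\quad|\bar w-\bar g|\le2\tau\ \text{ and }\ \big|\|w\|^2-\|g\|^2\big|\le8\zeta .\tag{8}$$

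*Proof.* Condition on the first two blocks. This fixes the candidates. Because the adversary is causal, the block-3 samples retain their product law. So Lemma 4 applies with $\gamma=\sqrt\delta$ and $t\le\tau$.

Rounding moves each estimate by at most $\tau$. Hence
$$\|w-g\|^2\le4\tau^2+2C_0^2\sigma^2/N\le2\zeta\le\delta .$$
If $\|g\|\le2\sqrt\delta$, then also $|\bar w-\bar g|\le2\tau$ and $|\langle g,w-g\rangle|\le3\sqrt\delta\,\tau\le3\zeta$. Finally, $\|w\|^2-\|g\|^2=2\langle g,w-g\rangle+\|w-g\|^2$. ∎

#### 1) No Byzantine agents

**Lemma 7** (Learning). *Let $\mathcal B=\emptyset$ and $\operatorname{het}(P)\le\delta$. With probability at least $1-6e^{-\ell}$, all agents have the same candidate $\hat x$, and $|\nabla F(\hat x)|\le2\tau$.*

*Proof.* We first analyze the run without caps, and then show that no cap is exceeded on the good event. In that run all agents hold the same iterates, and $q_j=\frac1n\sum_vb_v^j$. We prove $|\nabla F(x_j)|\le G_j$ by induction. The case $j=0$ is Assumption 3.

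*The anchor gradient.* Condition on the earlier epochs, and put $i=J-j$. Since $\ell_j\le2^i\ell$ and $N_j\ge2^{-i-2}N$,
$$t_j:=C_0\sigma\sqrt{\ell_j/(nN_j)}\le G_j/8 .$$
By Lemma 4, except with probability $8e^{-\ell_j}$, the errors satisfy $|\bar e|\le t_j$ and $|e_v|^2\le n\|e\|^2\le2n^2t_j^2$. After rounding,
$$|q_j-\nabla F(x_j)|\le G_j/4,\qquad |q_j|\le2G_j,\qquad |b_v^j-\nabla F_v(x_j)|\le nG_j .\tag{9}$$

*The inner problem.* Let $y$ be the unique solution of $\nabla F(y)=\nabla F(x_j)-q_j$. Then $|\nabla F(y)|\le G_j/4$ and $|y-x_j|\le2G_j/\mu$.

The map $h(x)=q_j+\frac1n\sum_vd_v(x)$ is the gradient of a $\mu$-strongly convex, $\beta$-smooth function. Since $h(x_j)=q_j$, its zero $z^*$ satisfies $|z^*-x_j|\le2G_j/\mu$.

The point $y$ does not depend on the samples in step 3. Conditionally on the earlier samples, $h(y)$ is therefore an average of $nm$ independent centered vectors, each of norm at most $2\beta|y-x_j|\le4\kappa G_j$. By (4), $|h(y)|\le G_j/(8\kappa)$ except with probability $2e^{-\ell_j}$. In that case $\beta|y-z^*|\le G_j/8$.

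*The inner iterations.* The map $x\mapsto x-h(x)/\beta$ is $(1-1/\kappa)$-Lipschitz, and rounding changes each step by at most $\rho_j/\beta$. Thus
$$|z_k-z^*|\le(2G_je^{-k/\kappa}+\rho_j)/\mu .\tag{10}$$
By the choice of $M$ and $\rho_j$,
$$|\nabla F(x_{j+1})|\le|\nabla F(y)|+\beta|y-z^*|+\beta|z^*-z_M|\le G_j\big(\tfrac14+\tfrac18+\tfrac18\big)=G_{j+1}.$$
This completes the induction. The total failure probability is at most $10\sum_je^{-\ell_j}\le6e^{-\ell}$.

*The caps.* By (10), $|z_k-x_j|\le5G_j/\mu$. So each input to $\mathrm{Avg}$ in step 4 has norm at most $6\kappa G_j$. For $j\ge1$, the same bound for epoch $j-1$ and (9) give
$$|b_v^j-b_v^{j-1}|\le(10\kappa+3n)G_j .$$
Also $|\nabla F_v(0)|\le\sqrt{n\delta}+\beta|x^*|\le\sqrt{n\delta}+\kappa G$, so $|b_v^0|\le2n\kappa G_0$. Every partial sum in epoch $j$ therefore has norm at most $13n^2\kappa G_j=208n^2\kappa^2\rho_j$, which is below the cap.

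Finally, $|\nabla F(\hat x)|\le G_J+\tau=2\tau$, and $|\hat x|\le(2\tau+G)/\mu\le2G_0/\mu$. ∎

Now let $\mathcal B=\emptyset$ and $\operatorname{het}(P)\le\delta-\eta$. The events of Lemma 7 and of Lemma 6 with $\mathcal U=\mathcal V$ hold together with probability at least $1-14e^{-\ell}\ge1-p$. On these events, Lemma 5 applied at $\hat x$ and $x^*$ gives
$$\|g\|^2\le\big(\sqrt{\delta-\eta}+2\sqrt\kappa\,\tau\big)^2\le\delta-\eta+5\zeta .$$
By (8), $|\bar w|\le4\tau$ and $\|w\|^2\le\delta-\eta+13\zeta\le\delta-\eta/2$. In particular, no report exceeds its cap, so $W=w$. All checks pass and all agents accept. Since $|\hat x-x^*|^2\le4\tau^2/\mu^2<\epsilon$, outcome a) occurs.

#### 2) Byzantine agents present

The next lemma holds for every $\mathcal B$ and every value of $\operatorname{het}(P)$.

**Lemma 8** (Certified models). *Let $\mathcal U$ be a component of the honest subgraph. Suppose that the event of Lemma 6 holds for $\mathcal U$ and that some agent of $\mathcal U$ accepts. Then all agents of $\mathcal U$ have the same candidate $\hat x$, and $|\hat x-x^\circ|\le6\tau/\mu$ for some $x^\circ\in\mathcal A(\mathcal U,P,\delta)$.*

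*Proof.* An alarm caused by a failed check in $\mathcal U$ reaches all of $\mathcal U$ along honest paths within $n-1$ rounds. So every agent of $\mathcal U$ passed all four checks. By (V2) and connectivity, they share one candidate $\hat x$ and one table $W$. By (V1), $W_u=w_u$ for $u\in\mathcal U$.

By (V4), $\|w\|\le\sqrt\delta$. Hence $\|g\|\le2\sqrt\delta$, and (8) applies. Define $a_u=g_u$ for $u\in\mathcal U$ and $a_v=W_v$ for $v\notin\mathcal U$. Then (V3), (V4) and (8) give
$$|\bar a|\le6\tau,\qquad \|a\|^2\le\delta-\eta/2+8\zeta\le\delta .$$

It remains to make the mean exactly zero. Put $\varphi_u=F_u$ for $u\in\mathcal U$. Give each $v\notin\mathcal U$ the auxiliary loss
$$\varphi_v(x)=W_v^\top x+\tfrac\mu2|x-\hat x|^2 .$$
The gradients of these functions at $\hat x$ form the family $a$. Let $x^\circ$ minimize $\sum_v\varphi_v$, and let $a^\circ$ be the family of gradients at $x^\circ$. It has mean zero, and $a_u^\circ=\nabla F_u(x^\circ)$ for $u\in\mathcal U$. By Lemma 5, $|x^\circ-\hat x|\le6\tau/\mu$ and
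$$\|a^\circ\|^2\le(\|a\|+6\sqrt\kappa\,\tau)^2\le\|a\|^2+13\zeta\le\delta-\eta/2+21\zeta\le\delta .$$
Thus $x^\circ$ is admissible. ∎

Lemmas 6 and 8 prove part B. If $\mathcal B\ne\emptyset$ and Assumption 4 holds, take $\mathcal U=\mathcal H$. Since $\mathcal A(\mathcal H,P,\delta)\subseteq\mathcal A(\mathcal H_\top,P,\delta)$, outcome b) or c) occurs with probability at least $1-p$. This completes part A.

#### 3) Complexity

By (2),
$$\sum_jN_j+Jm(M+1)\le N/4+O\big(\kappa^6\Lambda(L+\Lambda)\big)\le N .$$
So learning uses at most $N$ samples and $N$ gradient evaluations per agent, as does validation.

Learning makes $J(M+1)$ calls to $\mathrm{Avg}$, and validation communicates for at most $3n$ rounds. By (2), both fit in their blocks.

Each call to $\mathrm{Avg}$ sends $O(d\ln(2n\kappa))$ bits on each tree edge. A candidate or a table entry takes $O(d\Lambda)$ bits. During validation, a link carries $O(n)$ such vectors and $O(n)$ state bits. This gives the bound on $Q$. Processing samples takes $O(dN)$ operations, and the remaining work is linear in the total length of the agent's messages. This proves part C. ∎

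### C. Proof of Theorem 2

Put $\delta_0=\delta-\eta$ and $\Delta=\frac\sigma4\sqrt{L/(nKT)}$. The datum $(h,D)$ has gradient $hx-D$. In parts A–C all data lie on one coordinate axis, which we identify with $\mathbb R$.

In parts A and B, a noise variable $\xi\in\{-\sigma,\sigma\}$ has mean $0$ in one experiment and mean $-\Delta'$ in the other, where $0\le\Delta'\le\Delta$. The Kullback–Leibler divergence of the second law from the first is at most their $\chi^2$ divergence, $(\Delta'/\sigma)^2$. Over at most $nKT$ samples it is at most $L/16$.

The Bretagnolle–Huber inequality [20, Chapter 2] states that $\Pr_0(E^c)+\Pr_1(E)\ge\frac12e^{-\mathrm{KL}}$ for every event $E$. Here the right side exceeds $2p$. We obtain:

$(*)$ If two sets of outputs have probability at least $1-p$ in the respective experiments, then they intersect.

*Part A.* Let all agents be honest with data $(\mu,\xi)$, and take $\Delta'=\Delta$. Both distributions have heterogeneity zero, and their minimizers are $\Delta/\mu$ apart. By $(*)$, $\Delta/\mu\le2\sqrt\epsilon$.

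This argument also works under the additional hypotheses of [1] when $\beta\ge3\mu$. Use the loss $\mu x^2-\xi\phi(x)+\text{const}$. Here $\phi$ is bounded, $|\phi'|\le1$, $|\phi''|\le\mu/\sigma$, and $\phi(x)=x$ for $|x|\le\sigma/\mu$. The minimizers are then $\Delta/(2\mu)$ apart.

*Part B.* Let $\bar\beta=\bar\kappa\mu$, $k=\max\{1,\lfloor n/(3\bar\kappa)\rfloor\}$ and $r=n-2k$. Then
$$n/(6\bar\kappa)\le k\le n/\bar\kappa,\qquad r\ge n/3,\qquad r\mu\le6k\bar\beta .$$
Choose a connected set $\mathcal U$ of $n-k$ agents. Give $k$ of them the datum $(\bar\beta,0)$. Give the other $r$ data $(\mu,D)$ with mean $\mathbb ED=\theta$. By (1),
$$n\Phi_{\mathcal U}(x)=k|\bar\beta x|^2+r|\mu x-\theta|^2+\tfrac1k\big|k\bar\beta x+r(\mu x-\theta)\big|^2 .$$
As a form in $(\bar\beta x,\mu x-\theta)$, the right side has a coefficient matrix of determinant $rn$. Completing the square therefore gives
$$\Phi_{\mathcal U}(x)=\alpha|x-\lambda\theta|^2+\chi\theta^2,\qquad \alpha\chi=\bar\beta^2r/n,$$
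for some scalar $\lambda$, where
$$\alpha=\frac{k\bar\beta^2+r\mu^2+(k\bar\beta+r\mu)^2/k}{n}\le\frac{56k\bar\beta^2}{n}\le56\bar\kappa\mu^2 .$$
In particular, $\chi\ge\bar\kappa/168$.

Any $x$ with $\Phi_{\mathcal U}(x)\le\delta_0$ can be made the global minimizer. Give the $k$ agents outside $\mathcal U$ a common noiseless datum of curvature $\mu$ that makes the total gradient vanish at $x$. Call this the *completion at $x$*. Its heterogeneity is $\Phi_{\mathcal U}(x)$. It satisfies Assumption 3, because $k\bar\beta^2|x|^2\le n\delta$ gives $\mu|x|\le\sqrt{6\delta}$, and $F$ has curvature at most $2\mu$.

Now fix $\theta=\sqrt{\delta_0/\chi}$, $\Delta'=\min\{\Delta,\theta\}$ and $D=\theta+\xi$.

- When $\mathbb E\xi=0$, let $P$ be the completion at $\lambda\theta$. Then $\mathcal A(\mathcal U,P,\delta)$ is the ball of radius $\sqrt{\eta/\alpha}$ around $\lambda\theta$.
- When $\mathbb E\xi=-\Delta'$, the set $\{\Phi_{\mathcal U}\le\delta_0\}$ is a ball of radius at least $\sqrt{\chi\theta\Delta'/\alpha}$. Choose a point $x'$ of this ball, on the axis, at least that far from $\lambda\theta$. Let $P'$ be the completion at $x'$.

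Compare the honest run under $P'$ with the run under $P$ in which $\mathcal B=\mathcal V\setminus\mathcal U$ simulates its data from $P'$. By $(*)$, some output of $\mathcal U$ is compatible with success in both runs. In this output, all agents of $\mathcal U$ accept. Their root-mean-square distance is at most $\sqrt{3\epsilon/2}$ from $x'$, and at most $\sqrt\epsilon$ from a point of $\mathcal A(\mathcal U,P,\delta)$. Hence $\sqrt{\chi\theta\Delta'}\le\sqrt\eta+3\sqrt{\alpha\epsilon}$, and so
$$\min\{\sqrt{\chi\delta_0}\,\Delta,\ \delta_0\}\le C S,\qquad S:=\eta+\bar\kappa\mu^2\epsilon .$$

If $\delta_0\ge\delta/2$ and the first term is the minimum, part B follows. In all other cases $S\ge c\delta$. Part A gives $S\ge c\bar\kappa\Delta^2$, and the geometric mean of these two bounds proves part B.

*Part C.* Let $q=1/(2KT)$ and $b=\sigma\sqrt{KT}$. Now let $\xi$ equal $b$ and $-b$ with probability $q$ each, and $0$ otherwise. Agent $v$ has data $(\mu,o_v+\xi)$, where $o_1=-o_2=\sqrt{n\delta_0/2}$ and the other offsets are zero. This distribution $P'$ has minimizer $0$.

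Obtain $P$ by conditioning each $\xi$ on $\xi\neq-b$. The conditional mean is $\theta=qb/(1-q)\in[\sigma/(2\sqrt{KT}),\sigma]$. Both distributions satisfy Assumptions 2 and 3 and have heterogeneity $\delta_0$.

Run the protocol honestly under $P'$, and let $\mathcal U$ be the set of agents that never draw $-b$. Agents belong to $\mathcal U$ independently with probability $\pi=(1-q)^{KT}\in[\frac12,e^{-1/2}]$. Call $\mathcal U$ *suitable* if $1,2\in\mathcal U$ and $n/2\le|\mathcal U|<n$.

Given $1,2\in\mathcal U$, the size condition has probability at least $1-\pi$ when $n\le4$, and at least $\frac12-\pi^3$ when $n\ge5$. Both exceed $1/4$. So $\mathcal U$ is suitable with probability at least $1/16$.

Condition on a suitable value of $\mathcal U$. The outputs of $\mathcal U$ then have the same law as in an attacked run under $P$ with the fixed set $\mathcal B=\mathcal V\setminus\mathcal U$. In that attack, each Byzantine agent simulates a $P'$-sample conditioned to contain $-b$. By (1), under $P$,
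$$\Phi_{\mathcal U}(x)=\delta_0+\frac{|\mathcal U|}{n-|\mathcal U|}\,|\mu x-\theta|^2 ,$$
so every admissible $x$ satisfies $|\mu x-\theta|\le\sqrt\eta$.

With probability at least $(1-p)/16>p$, the set $\mathcal U$ is suitable and its outputs are successful for the attacked instance. Some such outcome is therefore also successful for the honest instance. As in part B, this gives $\theta\le\sqrt\eta+(1+\sqrt2)\mu\sqrt\epsilon$, which proves part C.

*Part D.* We may assume $\delta_0>0$. Give the agent in question the datum $(\mu,0)$. Give all other agents the datum $(\mu,w)$, where $w$ is drawn once, uniformly from the ball of radius $\sqrt{\delta_0}$. The heterogeneity is at most $\delta_0$. The minimizer $x^*=(n-1)w/(n\mu)$ is uniform on a ball of radius at least $\sqrt{\delta_0}/(2\mu)$.

Given its random coins, the agent has at most $2^Q$ possible outputs. Success requires its output to lie within $\sqrt{n\epsilon}$ of $x^*$. Comparing volumes gives $\frac12\le2^Q(4n\mu^2\epsilon/\delta_0)^{d/2}$. ∎

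### D. Proof of Theorem 3

We construct instances whose admissible set is a single point that agents 1 and 2 can locate only very slowly.

*The loss.* For a closed interval $I\subseteq[0,\frac14]$, define
$$a(x)=\sqrt{3\big(1-\min\{x^2,\tfrac1{16}\}\big)},\qquad h_I(x)=\tfrac14\min\{\operatorname{dist}(x,I),\,(1-|x|)_+\}.$$
A datum is $(+,I)$, $(-,I)$, or a number $z\in[0,\frac14]$. Set $f(0,D)=8$ and
$$f'(x,(\pm,I))=x\pm\big(a(x)+h_I(x)\big),\qquad f'(x,z)=x-3z .$$
The function $a+h_I$ has Lipschitz constant at most $1/\sqrt5+1/4<3/4$. So Assumption 1 holds with $\mu=1/4$ and $\beta=7/4$. Since $|f'(0,D)|\le2$, the loss is nonnegative, $\sup_Df(x,D)<\infty$, and Assumption 3 holds with $G=2$.

The class consists of the point masses at numbers $z$ and the distributions on pairs with a fixed sign. The function $h_I$ and its integral are uniformly bounded. Hence the gradient variance and the loss variance are uniformly bounded over the class.

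*The instances.* Choose positive integers $k_T\to\infty$ with $2^{k_T}\sqrt{\epsilon_T}\to0$. Choose a law $\nu$ on the positive integers, with unbounded support, such that $KT\,\nu(\{j>k_T\})\to0$. This is possible because $k_T$ takes each value only finitely often.

For non-dyadic $z\in[0,\frac14]$, let $I_j(z)$ be the dyadic interval of length $2^{-j-2}$ containing $z$. Under $P^z$, agents 1 and 2 receive $(+,I_j(z))$ and $(-,I_j(z))$ respectively, with a fresh $j\sim\nu$ for each sample. Agent 3 receives $z$.

Let $h_z=\sum_j\nu(j)h_{I_j(z)}$. This function is nonnegative, and on $[-\frac14,\frac14]$ it vanishes only at $z$. The three expected gradients sum to $3(x-z)$, so $x^*=z$ and
$$\operatorname{het}(P^z)=\big(6z^2+2a(z)^2\big)/3=2 .$$
By (1),
$$3\Phi_{\{1,2\}}(x)=6x^2+2\big(a(x)+h_z(x)\big)^2 .$$
This equals $6$ at $x=z$ and exceeds $6$ elsewhere. Thus $\mathcal A(\{1,2\},P^z,2)=\{z\}$.

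*The attack.* Draw $z$ uniformly from $[0,\frac14]$, and then $z'$ uniformly from $I_{k_T}(z)$. Then $z'$ is also uniform on $[0,\frac14]$. Compare the honest run under $P^{z'}$ with the run under $P^z$ in which agent 3 is Byzantine and acts as if its datum were $z'$.

Couple the two runs using the same indices $j$ and the same random coins. With probability $1-o(1)$, every index is at most $k_T$, and the runs coincide. If they coincide and both succeed, then agents 1 and 2 accept, $|\hat x_1-z'|\le\sqrt{3\epsilon_T}$, and $|\hat x_1-z|\le\sqrt{2\epsilon_T}$. This forces $|z-z'|\le4\sqrt{\epsilon_T}$, which has probability at most $32\cdot2^{k_T}\sqrt{\epsilon_T}=o(1)$. So the two failure probabilities sum to at least $1-o(1)$.

Let $\pi_T(z)$ be the larger of the failure probabilities under $P^z$ with no attack and with this randomized attack. We have shown that $\mathbb E_z\pi_T(z)\ge\frac12-o(1)$. By the reverse Fatou lemma, $\mathbb E_z\limsup_T\pi_T(z)\ge\frac12$. Hence some fixed $z$ satisfies $\limsup_T\pi_T(z)\ge\frac12$. ∎
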